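# Fixed-coefficient forward-backward methods with unknown relative errors: sharp rates and an iterated logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Barik and Pattanaik study an inertial forward-backward algorithm with subgradient correction whose inexact version uses a bound on each error, but not the error vector. We determine what this lack of information costs in composite convex minimization when the errors are relative to the length of the step. We consider all methods whose coefficients and tolerances are fixed in advance, with unlimited memory, and we take the worst case over errors and dimensions. If each of $N$ steps has relative error at most $2^{-b}$, with $b\ge1$, the best rate for the objective gap is $N^{-2+\Theta(1/b)}$, up to absolute constants. If a relative error $2^{-b_t}$ costs $b_t\ge1$ units of work and the total work is $B$, the best rate is $2^{\Theta(\log^*B)}/B^2$, where $\log^*$ is the iterated logarithm. Hence the logarithmic overhead of the usual error schedules can be almost removed in this class of methods, but not completely. Both the upper and the lower bounds come from reading a Lyapunov inequality as a Markov chain on the iteration indices.

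**Keywords.** *Composite convex optimization, Inertial forward-backward algorithm, Relative errors, Subgradient correction, Lower bounds*

**MSC codes.** *65K05, 90C25, 90C60, 60J45*

## 1 Introduction

We consider the problem

$$\min_{u\in\mathbb R^d} f(u)=g(u)+h(u),\tag{1}$$

where $g$ is convex with an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. With exact steps, the methods of Nesterov [20] and of Beck and Teboulle [4] reduce the objective gap to $\mathcal O(1/N^2)$ in $N$ iterations. He and Fang [15] and Barik and Pattanaik [2] obtain the same rate for methods with a subgradient correction, derived from dynamics with Hessian-driven damping.

The proximal step is often computed by an inner solver. Starting from an extrapolated point $\omega_t$, the inexact step of [2] returns a point $u_t$ with

$$\vartheta_t\in\partial_{\varepsilon_t}h(u_t)+\nabla g(\omega_t)+\frac{u_t-\omega_t}{\lambda_t}.\tag{2}$$

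The accelerated rate is proved there for $\|\vartheta_t\|=\mathcal O(t^{-q})$ and $\varepsilon_t=\mathcal O(t^{-q-1})$, with $q>2$. Similar conditions appear in [1, 22, 25]. If the inner solver converges linearly, such a schedule asks for about $\log t$ inner iterations at step $t$. The resulting guarantee after total work $B$ is $\mathcal O(\log^2B/B^2)$. The Catalyst scheme [18] has a similar overhead.

Two ways of avoiding the logarithm are known. Monteiro and Svaiter [19] and Bello-Cruz et al. [5] allow a constant relative error, but their updates use the residual of the inner problem; see also [3]. Carmon et al. [7] remove the bias of the inner solver by randomization. Barik and Pattanaik point out that their method, unlike that of [5], never needs $\vartheta_t$. This leads to our question: *how fast can a deterministic scheme with arbitrary corrections be, if it knows only a relative bound on $\vartheta_t$?*

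For $h=0$ this is the question of acceleration with relatively inexact gradients. The analyses in [11, 17, 24] keep the accelerated rate on strongly convex problems when the relative error is at most a fixed power of the inverse condition number. See [12] for a recent discussion. The lower bound of Devolder et al. [8] concerns an additive error model.

**Main Contribution**

We study *fixed-coefficient schemes*, defined in Section 3. Their coefficients and tolerances may depend on the horizon and may involve all previous steps, but they do not depend on the observed vectors. The errors are adversarial and satisfy $\|\vartheta_t\|\le2^{-b_t}\|u_t-\omega_t\|/\lambda_t$ with $b_t\ge1$, and $\varepsilon_t\le\frac L2\|u_t-\omega_t\|^2$. Gaps are measured in units of $L\|u_0-u^*\|^2$, and $C$ denotes an absolute constant.

(i) The best worst-case gap $\mathcal R(N,b)$ with $N$ steps and $b_t\equiv b$ satisfies

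$$C^{-1}N^{-2+1/(Cb)}\le\mathcal R(N,b)\le C\,N^{-2+C/b}.$$

So the loss in the exponent is of order $1/\log(1/\delta)$ for a relative error $\delta=2^{-b}$, which is much larger than any power of $\delta$ as $\delta\to0$. A horizon-dependent tolerance preserves the rate $\mathcal O(1/N^2)$ if and only if it is $\mathcal O(N^{-a})$ for some $a>0$.

(ii) The best worst-case gap $\mathcal R(B)$ under the budget $\sum_tb_t\le B$ satisfies

$$C^{-1}\,\frac{2^{(\log^*B)/C}}{B^2}\le\mathcal R(B)\le C\,\frac{2^{C\log^*B}}{B^2}.$$

In particular, no family of fixed-coefficient schemes attains $\mathcal O(1/N^2)$ while the average of the $b_t$ stays bounded.

(iii) The lower bounds (Theorem 7) already hold for $h=0$. The upper bounds (Theorem 11) hold for every problem (1).

The passage from a guarantee to its multipliers is the performance estimation method of [9, 23]. Grimmer et al. [13] use such multipliers to prove optimality among fixed-step methods with exact gradients. The weights in Section 6 are modelled on the method OGM-G of Kim and Fessler [16]. Finding coefficients through a matrix completion follows a standard idea of control synthesis [10]. To our knowledge, the multiscale argument of Section 5, the nested chain of Section 6, and the two laws above are new.

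## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $[s,t]$, $(s,t]$ for intervals of integers. The vector $\mathbf 1$ has all entries equal to one, $\mathbf 1_E$ is the indicator of $E$, and $\mathbf e_t=\mathbf 1_{\{t\}}$. The number $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most $1$. The constant $C$ may change from line to line.

**Assumption 1.** *The function $g$ is convex with an $L$-Lipschitz gradient, $h$ is proper, lower semicontinuous and convex, and $f=g+h$ has a minimizer $u^*$.*

A *flow matrix* is an invertible matrix $A\in\mathbb R^{n\times n}$ with nonpositive off-diagonal entries, $A\mathbf 1\ge0$ and $A^\top\mathbf 1\ge0$. It is a nonsingular M-matrix, so every principal submatrix has a nonnegative inverse [6, Chapter 6]. We view vectors as functions on $[n]$. For $D\subset[n]$ we then have the *comparison principle*:

$$v\le v'\text{ off }D\quad\text{and}\quad Av\le Av'\text{ on }D\quad\Longrightarrow\quad v\le v'.$$

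A function $v$ is *harmonic beyond $c$* if $Av=0$ on $(c,n]$. Let $H_c\psi$ be the function that equals $\psi$ on $[1,c]$ and is harmonic beyond $c$, with $H_0=0$. The map $H_c$ preserves order, and $H_cH_{c'}=H_{c'}$ for $c'\le c$. Put

$$\phi^t=H_t\mathbf e_t,\qquad a_t=(A\phi^t)(t)>0.$$

Thus $\phi^t$ is supported in $[t,n]$ and $A\phi^t$ in $[1,t]$. The functions $\phi^1,\dots,\phi^c$ form a basis of the functions harmonic beyond $c$.

A *potential on $D$* is a function $v$ with $v=0$ off $D$ and $Av\ge0$ on $D$. It is nonnegative. Its *mass* is

$$\sum_{t\in D}(Av)(t)=\sum_{s\in D}v(s)\sum_{t\in D}A_{ts}.$$

The inner sums on the right are nonnegative, so a smaller potential on $D$ has a smaller or equal mass.

**Lemma 1.** *Let $v$ be a potential on $D$ of mass at most $\kappa$.*

*(i) If $v'\ge0$, and $Av'\ge0$ on $D$, then $\min(v,v')$ is a potential on $D$ of mass at most $\kappa$.*

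*(ii) For $\theta>0$, the function $(v-\theta)_+$ is dominated by a potential on $\{v>\theta\}$ of mass at most $\kappa$. For $D'\supset D$, the function $v$ is dominated by a potential on $D'$ of mass at most $\kappa$.*

*(iii) Let $D\supset(c,n]$ and $W=D\cap[1,c]$. There are functions $v_{\{t\}}\ge0$, $t\in W$, whose sums $v_J=\sum_{t\in J}v_{\{t\}}$ have the following properties. First, $v_W=H_cv\le v$. Second, for every nonempty set $J$ of consecutive elements of $W$, the function $v_J$ is a potential on $D\cap[\min J,n]$ of mass at most $\kappa$, and $v_J\le H_{\max J}v_J$.*

*Proof.* (i) At a point where the minimum equals $v'$, the signs of $A$ give $A\min(v,v')\ge Av'$. The same holds for $v$. The mass does not increase, since $\min(v,v')\le v$.

(ii) On $\{v>\theta\}$ we have $A(v-\theta)_+\le A(v-\theta\mathbf 1)\le Av$. Compare with the potential $v'$ on this set that satisfies $Av'=Av$ there. For the second claim, solve $Av'=\mathbf 1_DAv$ on $D'$, with $v'=0$ off $D'$.

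(iii) Let $v^{(t)}$ be the potential on $D\cap[t,n]$ with $Av^{(t)}=Av$ on that set, and let $v^{(n+1)}=0$. By comparison, $v_{\{t\}}:=v^{(t)}-v^{(t+1)}\ge0$. The function $v_W=v-v^{(c+1)}$ equals $v$ on $[1,c]$ and is harmonic beyond $c$.

Next, $v_J=v^{(\min J)}-v^{(\max J+1)}$. At a zero of a nonnegative function, $A$ gives a nonpositive value. Hence $Av_J\ge0$ on $J$, $Av_J=0$ on $D\cap(\max J,n]$, and $Av_J\le0$ off $D$. So $v_J$ is a potential below $v^{(\min J)}$, and comparison gives $v_J\le H_{\max J}v_J$. □

Part (iii) is the classical splitting of a Markov chain according to the smallest state it visits.

**Lemma 2** (Grone et al. [14]). *Suppose that the entries of a symmetric matrix are prescribed within distance $n$ of the diagonal and are free elsewhere. If every principal submatrix on $n+1$ consecutive indices is positive semidefinite, then the free entries can be chosen so that the whole matrix is positive semidefinite.*

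## 3 Schemes with general subgradient corrections

**Algorithm 1** (Fixed-coefficient scheme)

> **Data, fixed in advance:** $N$; accuracies $b_1,\dots,b_N\ge1$; real numbers $K_{ts}$ for $1\le s<t\le N+1$; numbers $K_{tt}>0$ and steps $\lambda_t=K_{tt}/L$.
>
> **for** $t=1,\dots,N$ **do**
>
> 1. $\omega_t=u_0-\frac1L\sum_{s<t}K_{ts}\,p_s$.
> 2. Receive any $u_t$ for which (2) holds with
> $$\|\vartheta_t\|\le2^{-b_t}\frac{\|u_t-\omega_t\|}{\lambda_t},\qquad 0\le\varepsilon_t\le\frac L2\|u_t-\omega_t\|^2.\tag{3}$$
> 3. $p_t=(\omega_t-u_t)/\lambda_t$.
>
> **return** $\hat u=u_0-\frac1L\sum_{s\le N}K_{N+1,s}\,p_s$.

The vector $p_t$ is the correction term of [2], written there as $\sigma+\nabla g(\omega)$. The class contains FISTA and its versions with scheduled restarts or averaging. It also contains the recursion of [2] for all parameter values, when the initial correction is zero. The first condition in (3) has the form of Rockafellar's relative criterion [21], without a summability requirement.

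The *error* of a scheme is the least $\epsilon$ such that

$$f(\hat u)-\min f\le\epsilon L\|u_0-u^*\|^2$$

for all dimensions, all problems satisfying Assumption 1, all $u_0$, and all errors allowed by (3). Let $\mathcal R(N,b)$ be the infimum of the error over schemes with at most $N$ steps and $b_t\equiv b$. Let $\mathcal R(B)$ be the infimum over schemes with $\sum_tb_t\le B$. The second quantity models an inner solver that starts at $\omega_t$ and gains one binary digit per unit of work.

**Lemma 3.** *Put $\xi_t=p_t+\vartheta_t$. Then $\|\xi_t-p_t\|\le2^{-b_t}\|p_t\|$ and*

$$f(x)\ge f(u_t)+\langle\xi_t,x-u_t\rangle-\frac{K_{tt}^2}{L}\|p_t\|^2\qquad\text{for all }x.\tag{4}$$

*A single step with $\omega_1=u_0$ and $K_{11}=1/4$ gives $f(u_1)-\min f\le9L\|u_0-u^*\|^2$.*

*Proof.* By (2), $\xi_t-\nabla g(\omega_t)\in\partial_{\varepsilon_t}h(u_t)$. Convexity and smoothness give

$$g(x)\ge g(u_t)+\langle\nabla g(\omega_t),x-u_t\rangle-\tfrac L2\|u_t-\omega_t\|^2.$$

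Adding the two inequalities and using (3) proves (4).

For the single step, $\|\xi_1\|\le\frac32\|p_1\|$ and $\langle\xi_1,p_1\rangle\ge\frac12\|p_1\|^2$. Taking $x=u^*$ in (4) bounds the gap by $\frac32\|p_1\|\|u_0-u^*\|-\|p_1\|^2/(16L)$. Now maximize over $\|p_1\|$. □

## 4 Lyapunov function

Every guarantee for Algorithm 1 is proved by a weighted sum of convexity inequalities. The weights form a flow matrix. The next lemma extracts two conditions on this matrix that no longer involve the coefficients of the scheme.

**Lemma 4.** *Let $T>0$. Suppose that a scheme has error at most $1/(4T)$ on the problems with $h=0$ and $\varepsilon_t=0$. Put $b_{N+1}=1$. Then there are a subset of $[N+1]$, relabelled in order as $[n]$, a flow matrix $A$ on it, and weights $m_t\ge0$ with the following properties. The vector $\mu=A^\top\mathbf 1$ satisfies $\sum_t\mu_t\ge1$, and the seminorm*

$$\mathcal N(v)=\Big(\sum_tm_tv(t)^2+T\langle\mu,v\rangle^2\Big)^{1/2}$$

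*satisfies, for all $t$, $c$ and $\psi$,*

$$\mathcal N(\phi^t)^2\le a_t,\tag{5}$$

$$\mathcal N(H_c\psi)^2\le2\sum_{s\le c}4^{b_s}m_s\psi(s)^2.\tag{6}$$

*Proof.* *Step 1: an implicit form.* Take $L=1$ and, for now, $n=N+1$. Let $\tilde K$ be the lower triangular matrix with entries $K_{ts}$ below the diagonal and ones on it. Let $\varphi$ be a convex function with a minimizer $x_*$, and consider sequences with

$$x_t=u_0-\sum_{s\le t}\tilde K_{ts}y_s,\qquad\xi_t\in\partial\varphi(x_t),\qquad\|\xi_t-y_t\|\le2^{-b_t}\|y_t\|.\tag{7}$$

Let $g$ be the Moreau envelope of $\varphi$ with parameter $1$, and put $\omega_t=x_t+y_t$. Then

$$y_t-\nabla g(\omega_t)=\operatorname{Prox}_\varphi(x_t+y_t)-\operatorname{Prox}_\varphi(x_t+\xi_t)$$

has norm at most $2^{-b_t}\|y_t\|$. So $p_t=y_t$ is an admissible run of the scheme on $g$, with output $\omega_n$. The subgradient inequality at $x_n$ gives

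$$g(\omega_n)\ge\varphi(x_n)+\langle\xi_n,y_n\rangle-\tfrac12\|\xi_n\|^2\ge\varphi(x_n).$$

Therefore (7) implies $\varphi(x_n)-\varphi(x_*)\le\|u_0-x_*\|^2/(4T)$.

*Step 2: duality.* Put $\xi_*=0$. Maximize $\varphi_n-\varphi_*$ subject to $\|u_0-x_*\|\le1$, the error bounds in (7), and

$$\varphi_s-\varphi_t-\langle\xi_t,x_s-x_t\rangle\ge0,\qquad s\ne t\text{ in }[n]\cup\{*\}.\tag{8}$$

This is a semidefinite program in the values $\varphi_t$ and the Gram matrix of the vectors $u_0-x_*$, $\xi_t$, $y_t$. Every feasible point is realized by a maximum of affine functions. So the optimal value is at most $1/(4T)$.

The program is strictly feasible. Indeed, take $\varphi(x)=\alpha x^2/2$ on $\mathbb R$ with small $\alpha>0$, $u_0=1/2$, and $y_t=(1+\eta_t)\xi_t$. Choose small numbers $\eta_t$ one after another so that the $x_t$ are distinct and nonzero. All scalar constraints are then strict, and we may add a small multiple of the identity to the Gram matrix.

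Strong duality gives multipliers $\Lambda_{ts}\ge0$ for (8) and $\tau_t\ge0$ for the squared error bounds. Define

$$A_{st}=-\Lambda_{ts}\quad(s\ne t\text{ in }[n]),\qquad A_{tt}=\Lambda_{t*}+\sum_{s\in[n]\setminus\{t\}}\Lambda_{ts},\qquad m_t=4^{-b_t}\tau_t.$$

Then $\mu_t=\Lambda_{t*}\ge0$. The coefficient of $\varphi_s$ in the Lagrangian must vanish, which gives $(A\mathbf 1)(s)=\mathbf e_n(s)+\Lambda_{*s}$. Hence $A\mathbf 1\ge0$ and $\sum_t\mu_t\ge1$. For $\xi,y\in\mathbb R^n$ and $z\in\mathbb R$, the quadratic part of the Lagrangian gives

$$\langle A\xi,\tilde Ky\rangle+\sum_t\tau_t(\xi_t-y_t)^2-\sum_tm_ty_t^2\ge z\langle\mu,\xi\rangle-\frac{z^2}{4T}.$$

Maximizing over $z$, we get

$$\langle A\xi,\tilde Ky\rangle+\sum_t\tau_t(\xi_t-y_t)^2\ge\sum_tm_ty_t^2+T\langle\mu,\xi\rangle^2.\tag{9}$$

*Step 3: invertibility.* Draw an edge $s\to t$ when $A_{st}<0$. Let $U$ be the set of indices from which the support of $A\mathbf 1$ can be reached. No edge leaves the complement of $U$, and the row sums vanish there. Since the column sums are nonnegative, no edge enters the complement either, and $\mu$ vanishes on it. We may therefore restrict (9) to $U$. The restricted matrix is weakly chained diagonally dominant, and so it is invertible.

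*Step 4: test vectors.* Taking $\xi=y=\phi^t$ in (9) gives (5), because the supports of $A\phi^t$ and $\tilde K\phi^t$ meet only at $t$. Next take $\xi=H_c\psi$ and $y=\xi\mathbf 1_{(c,n]}$. The first term of (9) vanishes, so

$$\mathcal N(\xi)^2\le\sum_{s\le c}(\tau_s+m_s)\psi(s)^2.$$

This proves (6). □

## 5 Lower bounds

Fix the objects given by Lemma 4. The seminorm $\mathcal N$ is monotone on nonnegative functions. We use two notions of cost for a set $E\subset[n]$:

- **Case (a):** $\operatorname{cost}(E)=|E|$, and $b_t\le b$ for all $t$.
- **Case (b):** $\operatorname{cost}(E)=\sum_{t\in E}b_t$.

We say that $\mathcal P(\Gamma,x)$ holds if

$$\mathcal N(H_c\psi)\le\Gamma\,\big(\operatorname{cost}(D\cap[1,c])+x\big)\sqrt{\kappa\|\psi\|_\infty}\tag{10}$$

whenever $c\in[n]$, $D\subset[n]$, and $0\le\psi\le v$ for some potential $v$ on $D$ of mass at most $\kappa$.

The function $\mathbf 1$ is a potential on $[n]$ of mass $\kappa=\sum_t\mu_t\ge1$, and $\mathcal N(\mathbf 1)\ge\kappa\sqrt T$. Hence

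$$\mathcal P(\Gamma,x)\quad\Longrightarrow\quad\sqrt T\le\Gamma\,(\operatorname{cost}([n])+x).\tag{11}$$

To prove (10), we may scale so that $\|\psi\|_\infty=1$. By Lemma 1(i)–(ii), we may also assume that $D\supset(c,n]$ and $v\le1$. It then suffices to bound $\mathcal N(v_W)$, with the notation of Lemma 1(iii). We keep this setting in the next two proofs and write $H_J=H_{\max J}$.

**Lemma 5.** *For every nonempty set $J$ of consecutive elements of $W$, we have $\mathcal N(H_Jv_J)\le|J|\sqrt\kappa$. In particular, $\mathcal P(1,0)$ holds.*

*Proof.* Put $\alpha_t=v_{\{t\}}(t)\le1$. Then $v_{\{t\}}\le\alpha_t\phi^t$, with equality at $t$. Hence $\alpha_ta_t\le(Av_{\{t\}})(t)\le\kappa$. By (5), $\mathcal N(\alpha_t\phi^t)^2\le\alpha_t^2a_t\le\kappa$. Finally, $H_Jv_J\le\sum_{t\in J}\alpha_t\phi^t$. □

Lemma 5 yields the classical bound of order $1/N^2$. The next lemma uses the errors to improve it by a factor that can be iterated. Condition (6) forces the distribution $t\mapsto v_{\{t\}}(s)$ to be spread out at many scales. Each of these scales needs its own set of indices, and the sets have bounded overlap.

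**Lemma 6.** *Let $\bar r=2^{30}$, let $x_0$ be a power of two, and suppose that $\mathcal P(\Gamma,x_0)$ holds. Define $x_r=k_rx_{r-1}$ for $1\le r\le\bar r$, where*

$$k_r=4^{\lceil b\rceil+14}\ \text{ in case (a)},\qquad k_r=16^{x_{r-1}^3}\ \text{ in case (b)}.$$

*In case (b), assume also that $x_0\ge2^{22}$ and $\Gamma x_0\ge1$. Then $\mathcal P(\Gamma/2,x_{\bar r})$ holds.*

*Proof.* Let $X$ be the least positive multiple of $x_{\bar r}$ with $X\ge\operatorname{cost}(W)$. It suffices to show that $\mathcal N(v_W)\le\frac12\Gamma X\sqrt\kappa$.

Give $t\in W$ the position $\operatorname{cost}(W\cap[1,t-1])\in[0,X)$. A *cell of length $x$* is the set of $t\in W$ whose position lies in a given dyadic interval of length $x$. It has at most $x$ elements. Empty cells have $v_J=0$ and contribute nothing.

Put $\theta=2^{-8}$. For a cell $J$ of length $x_r$, let $J'$ range over its subcells of length $x_{r-1}$. Define

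$$F_J=\{s\in J:\max_{J'}v_{J'}(s)\ge\theta/2\},\qquad S_J=\{s\in J\setminus F_J:v_J(s)>\theta\}.$$

On $[1,\max J]$ we have $v_J\le\min(v_J,\theta)+\mathbf 1_{F_J}+\mathbf 1_{S_J}$. Also $v_W\le\sum_JH_Jv_J$. So for each $r\in[\bar r]$,

$$\mathcal N(v_W)\le\sum_J\mathcal N\big(H_J\min(v_J,\theta)\big)+\sum_J\mathcal N(H_J\mathbf 1_{F_J})+\sum_J\mathcal N(H_J\mathbf 1_{S_J})=:\mathrm I_r+\mathrm{II}_r+\mathrm{III}_r.\tag{12}$$

*The first sum.* Apply $\mathcal P(\Gamma,x_0)$ to each potential $v_J$. This gives

$$\mathrm I_r\le\Gamma\sqrt{\theta\kappa}\sum_J(\operatorname{cost}(J)+x_0)\le\tfrac18\Gamma X\sqrt\kappa.$$

*The second sum.* Write $x=x_{r-1}$ and $k=k_r$. Put $\beta=b$ in case (a) and $\beta=x^3$ in case (b). Let $F_J^\circ=\{s\in F_J:b_s\le\beta\}$. Since $\mathbf 1_{F_J}\le4\theta^{-2}\sum_{J'}v_{J'}^2$, condition (6) gives

$$\mathcal N(H_J\mathbf 1_{F_J^\circ})^2\le8\theta^{-2}4^\beta\sum_{J'}\mathcal N(v_{J'})^2.$$

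There are $X/(kx)$ cells $J$, each with $k$ subcells. Therefore

$$\sum_J\mathcal N(H_J\mathbf 1_{F_J^\circ})\le2^{\beta+10}k^{-1/2}\,\frac Xx\,\max_{J'}\mathcal N(v_{J'}).\tag{13}$$

In case (a), $F_J^\circ=F_J$, and $\mathcal N(v_{J'})\le2\Gamma x\sqrt\kappa$ by $\mathcal P(\Gamma,x_0)$. The choice of $k$ gives $\mathrm{II}_r\le\frac18\Gamma X\sqrt\kappa$.

In case (b), Lemma 5 bounds (13) by $2^{10-\beta}X\sqrt\kappa$. At most $X/\beta$ indices $s\in W$ have $b_s>\beta$. Call $J'$ *marked* if $v_{J'}(s)\ge\theta/2$ for one of these indices. As $v_W\le1$, at most $2X/(\theta\beta)$ subcells are marked. Moreover,

$$H_J\mathbf 1_{F_J\setminus F_J^\circ}\le\frac2\theta\sum_{J'\subset J\text{ marked}}H_{J'}v_{J'}.$$

By Lemma 5, these terms contribute at most $4\theta^{-2}x^{-2}X\sqrt\kappa$ in total. Hence, again,

$$\mathrm{II}_r\le2^{19}x^{-2}X\sqrt\kappa\le\tfrac18\Gamma X\sqrt\kappa.$$

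*The third sum.* We bound the total over all $r$. Let $P$ be a cell with length in $(x_0,x_{\bar r}]$, and let $P^-$, $P^+$ be its left and right halves. Put

$$\zeta_P=\min(v_{P^-},v_{P^+}),\qquad\rho_P=\sum_tv_{\{t\}},$$

where the last sum runs over all $t\in W$ whose position is at least the midpoint of $P$. For $0<w\le1$, let

$$E_{P,w}=\{s:\ v_P(s)\ge\theta/4,\ \ \rho_P(s)\ge\theta/4,\ \ \zeta_P(s)\ge w\}.$$

We claim that, for a cell $J$ of length $x_r$,

$$\mathbf 1_{S_J}\le\frac4\theta\sum_P\int_0^1\mathbf 1_{E_{P,w}\cap J}\,dw,\tag{14}$$

where $P$ ranges over the subcells of $J$ with length in $(x_{r-1},x_r]$.

Fix $s\in S_J$. Starting from $J$, pass repeatedly to the half with the larger value at $s$, and stop when that value is below $\theta/2$. This happens at length $x_{r-1}$ at the latest, because $s\notin F_J$. Every cell $P$ that was split has $v_P(s)\ge\theta/2$. The discarded values $\zeta_P(s)$ add up to more than $\theta/2$.

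If a split cell has $\rho_P(s)<\theta/4$, its discarded half is $P^+$. These halves are disjoint and lie to the right of the smallest of the corresponding midpoints. So their values add up to less than $\theta/4$. The other split cells therefore contribute at least $\theta/4$, which proves (14).

Now suppose that both halves of $P$ are nonempty, and put

$$V=\min\Big\{\frac{4\rho_P}\theta,\ \frac{4v_P}\theta,\ \frac{v_{P^-}}w,\ \frac{v_{P^+}}w\Big\}.$$

By Lemma 1(i) and (iii), $V$ is a potential on $D\cap[\min P^+,n]$ of mass at most $4\kappa/\theta$. We have $\frac12\mathbf 1_{E_{P,w}}\le(V-\frac12)_+$ and

$$W\cap\{V>\tfrac12\}\subset W_{P,w}:=\{t\in W:\ v_P(t)>\theta/8,\ \zeta_P(t)>w/2\}.$$

Lemma 1(ii) and $\mathcal P(\Gamma,x_0)$ give

$$\mathcal N(H_J\mathbf 1_{E_{P,w}\cap J})\le\Gamma\sqrt{8\kappa/\theta}\,\big(\operatorname{cost}(W_{P,w})+x_0\big).\tag{15}$$

It remains to bound the overlap of the sets $W_{P,w}$. Fix $t\in W$ and consider the cells $P$ with $v_P(t)>\theta/8$. The minimal ones are disjoint, so there are at most $8/\theta$ of them. Along the chain of ancestors of a minimal cell, the values $\zeta_P(t)$ add up to at most $1$. Consequently

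$$\sum_P\int_0^1\operatorname{cost}(W_{P,w})\,dw\le\frac{16}\theta X.$$

There are at most $X/x_0$ cells $P$, and each occurs in (14) for exactly one pair $(r,J)$. By (14) and (15),

$$\sum_{r=1}^{\bar r}\mathrm{III}_r\le\frac4\theta\sqrt{\frac8\theta}\Big(\frac{16}\theta+1\Big)\Gamma X\sqrt\kappa\le2^{28}\,\Gamma X\sqrt\kappa.$$

Averaging (12) over $r$ gives $\mathcal N(v_W)\le(\frac18+\frac18+\frac14)\Gamma X\sqrt\kappa$. □

**Theorem 7.** *There is an absolute constant $C$ such that, for all integers $N\ge1$ and all $b,B\ge1$,*

$$\mathcal R(N,b)\ge C^{-1}N^{-2+1/(Cb)},\qquad\mathcal R(B)\ge C^{-1}\,2^{(\log^*B)/C}B^{-2}.$$

*Both bounds hold even if only problems with $h=0$ and $\varepsilon_t=0$ are considered.*

*Proof.* Suppose that a scheme has error at most $1/(4T)$, and apply Lemma 4.

For the first bound, use case (a) with $k=4^{\lceil b\rceil+14}\le2^{32b}$. Starting from $\mathcal P(1,1)$, Lemma 6 gives $\mathcal P(2^{-j},k^{j\bar r})$ for every $j\ge0$. Take the largest $j$ with $k^{j\bar r}\le N+1$. By (11),

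$$\sqrt T\le2^{1-j}(N+1)\le4(N+1)^{1-2^{-35}/b}.$$

For the second bound, use case (b), where $\operatorname{cost}([n])\le B+1$. If $B<2^{22}$, Lemma 5 suffices. Otherwise start from $\mathcal P(1,2^{22})$. The condition $\Gamma x_0\ge1$ is preserved by Lemma 6.

Since $16^{x^3}x\le2^{2^x}$ for $x\ge2^{22}$, each application of the lemma raises $\log^*$ of the scale by at most $2\bar r$. We can thus apply it $j\ge(\log^*B)/(2\bar r)-C$ times while keeping the scale at most $B+1$. Then (11) gives $\sqrt T\le2^{1-j}(B+1)$. □

**Remark 1.** For schemes with $\lambda_t\le1/L$, the same bounds hold on the problems with $g=0$. In Lemma 4, take $h=\varphi$ and keep the first $N$ diagonal entries $K_{tt}\le1$ in $\tilde K$. Then (5) and (6) still follow. So errors in the proximal step alone cause the loss.

## 6 Inexact accelerated forward-backward algorithm

We now reverse the argument. We construct a flow matrix that satisfies analogues of (5) and (6), and we recover the coefficients of a scheme from it.

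Let $q=256$. Fix integers $k_1,\dots,k_\ell\ge q$, and put $n_0=1$, $n_j=k_1\cdots k_j$ and $n=n_\ell$. Partition $[n]$ into consecutive *blocks of level $j$*, each of length $n_j$. A block $I$ of level $j\ge1$ has $k=k_j$ children $I_1,\dots,I_k$. For $1\le i\le k$, write $\bar\imath=k+q-i$ and define

$$\nu_i=\Big(\frac{k+q-1}{\bar\imath}\Big)^2,\qquad r_i=\nu_{i+1}-\nu_i\ \ (i<k),\qquad r_k=0,\qquad S=\sum_{i=1}^k\nu_i.$$

The sum $\sum_i\bar\imath^{-2}$ lies between $1/(2q)$ and $2/q$. Hence

$$\frac{\bar\imath^2}{2q}\le\frac S{\nu_i}\le\frac{2\bar\imath^2}q,\qquad\frac{r_i}{\nu_i}\le\frac3{\bar\imath}.\tag{16}$$

Let $M_t$ be the product, over all levels, of the weights $\nu_i$ of the children that contain $t$. Put $M(I)=\sum_{t\in I}M_t$. Then

$$M(I_i)=\frac{\nu_i}SM(I),\qquad\mathcal M:=M([n])\ge\frac{n^2}{512^\ell}.\tag{17}$$

Define probability vectors by $\pi_{\{t\}}=\mathbf e_t$ and $\pi_I=\sum_iw_i\pi_{I_i}$, and put $\pi=\pi_{[n]}$. We use two choices of $w$.

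- **Type I:** $w_i=\nu_i/S$, so that $\pi_I$ is proportional to $M$ on $I$. Put $\varrho=1/2$ and $Z=2$.
- **Type II:** $w_k=1$, so that $\pi_I$ is concentrated at $\max I$. Put $\varrho=23$ and $Z=24^\ell$.

In both types $\sum_{j=0}^\ell\varrho^j\le Z$. By (16), the numbers $\chi_i=w_i+r_i/\nu_i$ satisfy

$$\chi_i\le\frac5q,\quad\chi_i\sqrt{S/\nu_i}\le\frac12\quad(i<k);\qquad\chi_k\le1,\quad\chi_k\sqrt{S/\nu_k}\le\varrho.\tag{18}$$

Let $I^j(t)$ be the block of level $j$ that contains $t$, and define $\Theta_t\ge1$ by

$$\Theta_t^2=\max_{1\le j\le\ell}\ k_j\,\frac{M(I^{j-1}(t))\,\pi_{I^{j-1}(t)}(t)}{M_t}.$$

In type I, $\Theta_t^2=\max_jk_j$. In type II,

$$\Theta_t^2\le512^\ell\max\{k_j:\ t\text{ is the last index of a block of level }j-1\}.\tag{19}$$

Next we define a Markov chain on $[n]$. A visit to $t$ *completes* the block $\{t\}$. The following rules are then applied until the chain moves or is killed.

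1. When a child other than the last is completed, the chain moves to the first index of the next child.
2. When the last child of $I$ is completed, a *draw* for $I$ takes place. With probability $r_i/\nu_k$, the chain moves to an index sampled from $\pi_{I_i}$. With the remaining probability $1/\nu_k$, the block $I$ is completed.
3. When $[n]$ is completed, the chain is killed.

Let $\Pi$ be the transition matrix. Let $\mathsf v^\top=(\mathbf e_1+\pi)^\top(\mathrm{Id}-\Pi)^{-1}$ be the vector of expected numbers of visits. Then $A=\operatorname{diag}(\mathsf v)(\mathrm{Id}-\Pi)$ is a flow matrix, and

$$A^\top\mathbf 1=\mathbf e_1+\pi,\qquad A\mathbf 1=2\mathbf e_n.\tag{20}$$

Here $(H_c\psi)(t)$ is the expected value of $\psi$ at the first visit to $[1,c]$ of the chain started at $t$. The value is zero if there is no such visit.

**Lemma 8.** *For every $c\in[n]$, we have $a_c\ge M_c$ and $A_{cc}\le2a_c$. If $\xi$ is harmonic beyond $c$, then*

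$$\sum_{t\ge c}M_t\xi_t^2+\mathcal M\langle\pi,\xi\rangle^2\le3Z^2\Big(M_c\xi_c^2+\sum_{t<c}\Theta_t^2M_t\xi_t^2\Big).\tag{21}$$

*Proof.* *The bound $a_c\ge M_c$.* The column sums of $A$ are nonnegative, so

$$a_c=\sum_{s\ge c}(A\phi^c)(s)\ge\sum_{s\ge c}A_{sc}=(A^\top\mathbf 1)(c)+\sum_{s<c}|A_{sc}|.$$

The right side is at least the expected number of entries into $c$ from the left, for the chain started at $1$. The start counts as an entry.

After an entry into a block $I$ from the left, the expected number of draws that land in $I_i$ before $I$ is completed equals $r_i$. So $I_i$ is entered from the left $1+r_1+\dots+r_{i-1}=\nu_i$ times on average. Multiplying over the levels gives $a_c\ge M_c$.

*Proof of (21).* Since $|\xi|\le H_c|\xi|$, we may assume that $\xi\ge0$. Write $I^j=I^j(c)$. Consider the expected value of $\xi$ at the first visit to $[1,c]$, counted only if this visit occurs before $I^j$ is completed. Call it $z_j$ when the chain starts from $\pi_{I^j}$, and $\eta_j$ when it starts with a draw for $I^j$. Thus $z_0=\xi_c$.

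Let $I=I^j$, and suppose that $I^{j-1}$ is its child $I_i$. From a later child, or after completing $I_i$, the chain reaches a draw for $I$ without visiting $[1,c]$. Therefore

$$\nu_k\eta_j\le\sum_{i'<i}r_{i'}\langle\pi_{I_{i'}},\xi\rangle+r_iz_{j-1}+(\nu_k-\nu_i)\eta_j,\tag{22}$$

$$z_j\le\sum_{i'<i}w_{i'}\langle\pi_{I_{i'}},\xi\rangle+w_iz_{j-1}+\eta_j.$$

The weights $\nu_i$ increase with $i$. So by induction both $z_j$ and $\eta_j$ are at most $\bar z_j$, where

$$\bar z_0=\xi_c,\qquad\bar z_j=\sum_{i'<i}\chi_{i'}\langle\pi_{I_{i'}},\xi\rangle+\chi_i\bar z_{j-1}.$$

Put $\varsigma_j=\sqrt{M(I^j)}\,\bar z_j$. By (17), (18), the Cauchy–Schwarz inequality and the definition of $\Theta_t$,

$$\varsigma_j\le\Big(\sum_{t\in I_1\cup\dots\cup I_{i-1}}\Theta_t^2M_t\xi_t^2\Big)^{1/2}+\varrho\,\varsigma_{j-1}.$$

The index sets in these sums partition $[1,c-1]$ as $j$ varies. Young's convolution inequality gives

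$$\sum_{j=0}^\ell\varsigma_j^2\le Z^2\Big(M_c\xi_c^2+\sum_{t<c}\Theta_t^2M_t\xi_t^2\Big).$$

If $t>c$ and $t\in I^j\setminus I^{j-1}$, then $\xi_t\le\sum_{l\ge j}\eta_l$. Also $M(I^l)\ge128\,M(I^{l-1})$ by (16). Hence

$$\sum_{t\ge c}M_t\xi_t^2\le\sum_{j=0}^\ell\Big(\sum_{l\ge j}10^{j-l}\varsigma_l\Big)^2\le2\sum_j\varsigma_j^2.$$

Finally, $\mathcal M\langle\pi,\xi\rangle^2=\mathcal Mz_\ell^2\le\varsigma_\ell^2$. This proves (21).

*The bound $A_{cc}\le2a_c$.* Take $\xi=\phi^c$ above, so that $\bar z_0=1$ and $\bar z_j=\chi_i\bar z_{j-1}$. By (22), $\eta_j=0$ if $i=k$. Otherwise $\eta_j\le\bar z_j$ and $\chi_i\le5/q$. It follows that

$$\phi^c(t)\le\sum_{l\ge1}(5/q)^l\le\tfrac12\qquad\text{for }t>c.$$

Thus $a_c=A_{cc}-\sum_{t>c}|A_{ct}|\phi^c(t)\ge A_{cc}/2$. □

Put

$$\gamma=\frac1{72Z^2},\qquad\tau_t=\Theta_t^2M_t,\qquad T=\gamma^2\mathcal M.$$

**Lemma 9.** *There is a lower triangular $n\times n$ matrix $K$ with $K_{tt}=\gamma M_t/a_t\in(0,1)$ such that, for all $\xi,y\in\mathbb R^n$,*

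$$Q(\xi,y):=\langle A\xi,Ky\rangle+\sum_t\tau_t(\xi_t-y_t)^2-3\gamma^2\sum_tM_ty_t^2-T\langle\pi,\xi\rangle^2\ge0.\tag{23}$$

*Proof.* Let $\Phi$ be the matrix with columns $\phi^1,\dots,\phi^n$, and write $\xi=\Phi\vartheta'$ with $\vartheta'\in\mathbb R^n$. Then $\langle A\xi,Ky\rangle=\vartheta'^\top(A\Phi)^\top Ky$. The matrix $(A\Phi)^\top$ is lower triangular with diagonal $a_t>0$. As the entries of $K$ below the diagonal vary, $(A\Phi)^\top K$ runs through all lower triangular matrices with diagonal $\gamma M_t$.

Order the variables as $y_1,\dots,y_n,\vartheta'_1,\dots,\vartheta'_n$. The free entries of the matrix of $Q$ are then exactly those at distance more than $n$ from the diagonal. By Lemma 2, it suffices to prove (23), for each $c\in[n]$, when $y$ is supported in $[c,n]$ and $\xi$ is harmonic beyond $c$.

For such a pair, put

$$\xi'=H_{c-1}\xi,\qquad\zeta=3Z^2,\qquad Y=M_cy_c^2,\qquad G=\sum_t\tau_t(\xi_t-y_t)^2.$$

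Note that $G\ge\sum_{t<c}\tau_t\xi_t^2+\sum_{t\ge c}M_t(\xi_t-y_t)^2$. Applying (21) to $\xi'$ at $c-1$ gives $M_c\xi_c'^2\le\zeta G$; this is trivial for $c=1$. Since $(A\xi)(c)=a_c(\xi_c-\xi'_c)$, we get

$$\langle A\xi,Ky\rangle=\gamma M_c(\xi_c-\xi_c')y_c\ge\gamma\big(Y-2\sqrt{\zeta GY}\big)\ge\frac\gamma2Y-2\gamma\zeta G.$$

Applying (21) to $\xi$ at $c$ gives

$$3\sum_tM_ty_t^2+\mathcal M\langle\pi,\xi\rangle^2\le6G+6\zeta(2Y+2G)\le12\zeta Y+18\zeta G.$$

Therefore

$$Q\ge\Big(\frac\gamma2-12\gamma^2\zeta\Big)Y+\big(1-2\gamma\zeta-18\gamma^2\zeta\big)G.$$

Both coefficients are nonnegative, because $\gamma=1/(24\zeta)$. □

The matrix $K$ does not depend on the problem, so it can be computed beforehand. Let $\alpha=(A^\top)^{-1}\mathbf e_1$. A *stage* takes a point $v$ and performs $n$ steps (2)–(3) with

$$\omega_t=\alpha_tv+(1-\alpha_t)u_0-\frac1L\sum_{s<t}K_{ts}p_s,\qquad\lambda_t=\frac{K_{tt}}L,\qquad2^{-b_t}\le\frac\gamma{\Theta_t}.\tag{24}$$

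Here $u_0$ is the initial point of the whole algorithm, and the vectors $p_s$ are those of the current stage. The stage returns $u_n$.

**Algorithm 2** (Nested scheme)

> **Initialize:** choose $\bar m\ge8$ and, for each $m\in[8,\bar m]$, a stage with $n=2^m$ steps.
>
> Let $v$ be the result of the single step in Lemma 3.
>
> **for** $m=8,\dots,\bar m$ **do** three times: replace $v$ by the output of stage $m$ applied to $v$.
>
> **return** $v$.

At every moment, $v$ is $u_0$ minus a fixed linear combination of the earlier vectors $p_s/L$. So Algorithm 2 is a fixed-coefficient scheme. It has at most $7\cdot2^{\bar m}$ steps.

### 6.1 Convergence analysis

**Lemma 10.** *Let Assumption 1 hold and let $f(v)<\infty$. The output of a stage satisfies*

$$f(u_n)-\min f\le\frac12\big(f(v)-\min f\big)+\frac{L\|u_0-u^*\|^2}{8T}.$$

*Proof.* For each $t$, use (4) at $x=u_s$ with weight $-A_{st}$ for $s\ne t$, at $x=u^*$ with weight $\pi(t)$, and at $x=v$ with weight $\mathbf e_1(t)$. By (20), the total weight for $t$ is $A_{tt}$.

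We have $u_t=\alpha_tv+(1-\alpha_t)u_0-(Kp)_t/L$, together with $A^\top\alpha=\mathbf e_1$ and $A^\top(\mathbf 1-\alpha)=\pi$. Put $\bar\xi=\sum_t\pi(t)\xi_t$, and let matrices act on the time index. Summing the weighted inequalities gives

$$2f(u_n)-f(v)-\min f\le\langle\bar\xi,u_0-u^*\rangle-\frac1L\Big(\langle A\xi,Kp\rangle-\sum_tA_{tt}K_{tt}^2\|p_t\|^2\Big).\tag{25}$$

By Lemma 8, $A_{tt}K_{tt}^2\le2\gamma^2M_t$. By (24), $\tau_t\|\xi_t-p_t\|^2\le\gamma^2M_t\|p_t\|^2$. Apply (23) with $y=p$ in each coordinate of $\mathbb R^d$. It shows that the parenthesis in (25) is at least $T\|\bar\xi\|^2$. Hence the right side of (25) is at most $L\|u_0-u^*\|^2/(4T)$. □

**Theorem 11.** *There is an absolute constant $C$ such that, for all integers $N\ge1$ and all $b,B\ge1$,*

$$\mathcal R(N,b)\le C\,N^{-2+C/b},\qquad\mathcal R(B)\le C\,2^{C\log^*B}B^{-2}.$$

*Proof.* Suppose that stage $m$ has $T\ge4^m/\Omega$ for all $m\le\bar m$, where $\Omega\ge1$. Let $\Delta_m$ be the gap after its three runs, divided by $L\|u_0-u^*\|^2$. Let $\Delta_7\le9$ be the corresponding value after the first step. Lemma 10 gives

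$$\Delta_m\le\frac{\Delta_{m-1}}8+\frac\Omega{4^{m+1}},$$

and induction yields

$$\Delta_{\bar m}\le9\cdot4^7\,\Omega\,4^{-\bar m}.\tag{26}$$

If $N$ or $B$ is below an absolute constant, the single step of Lemma 3 proves the corresponding claim. The same step proves the first claim when $b<17$.

*Constant accuracy.* Let $b\ge17$, and use type I, for which $\gamma=1/288$. Write $m$ as a sum of $\ell=\lceil m/\lfloor b\rfloor\rceil$ integers that differ by at most one. Each of them lies between $8$ and $b$. Take these integers as the numbers $\log_2k_j$.

Then $\Theta_t\le2^{b/2}$, so the accuracy $b_t=b$ satisfies (24). By (17) and $\ell\le1+2m/b$, we may take $\Omega=C\,2^{18\bar m/b}$. Choose the largest $\bar m$ with $7\cdot2^{\bar m}\le N$. The first bound follows from (26).

*Variable accuracy.* Use type II, and start from the sequence $k_1=2^8$, $k_{j+1}=2^{n_j}$. For a given $m$, let $\ell$ be the largest index with $2^8n_{\ell-1}\le2^m$, and replace $k_\ell$ by $2^m/n_{\ell-1}$. Then

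$$k_j\ge q,\qquad\log_2k_j\le16\,n_{j-1},\qquad\ell\le1+\log^*(2^m).$$

Take $b_t=\log_2(\Theta_t/\gamma)$. There are $n/n_{j-1}$ blocks of level $j-1$. So (19) gives

$$\sum_{t=1}^nb_t\le C\ell n+\sum_{j=1}^\ell\frac n{n_{j-1}}\log_2k_j\le C\ell n.$$

Put $\bar\ell=1+\log^*(2^{\bar m})$. With accuracy $1$ for its first step, Algorithm 2 has total cost at most $C\bar\ell\,2^{\bar m}$. By (17) and the value of $\gamma$, we may take $\Omega=C^{\bar\ell}$.

Choose $2^{\bar m}$ of order $B/(1+\log^*B)$, so that the total cost is at most $B$. Then (26) bounds the error by $C^{1+\log^*B}(1+\log^*B)^2/B^2$, which proves the second bound. □

## 7 Conclusion

Theorems 7 and 11 determine the cost of unknown relative errors for fixed-coefficient forward-backward schemes, up to absolute constants in the factors and in the exponents of the loss. With $b$ correct binary digits per step, the exponent of the optimal rate drops by $\Theta(1/b)$. When each digit costs one unit of work, the optimal rate $1/B^2$ is missed by a factor $2^{\Theta(\log^*B)}$. No choice of fixed inertial or correction coefficients avoids these losses.

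The results are about worst-case complexity. Our constants are large, Algorithm 2 stores all the corrections of a stage, and we make no claim about its practical speed. The lower bounds do not cover methods that adapt their coefficients or tolerances to the observed vectors. They also do not cover inner solvers whose accuracy is measured from a warm start other than $\omega_t$. Whether the iterated logarithm persists in those models remains open.
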